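# Feedback Versus Entanglement in the Quantum Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levi and Pereg asked how classical feedback compares with entanglement assistance over a quantum multiple access channel (MAC), and whether quantum feedback offers more. For two transmitters in finite dimension, we show that the capacity region with classical or quantum feedback lies within twice the region assisted by arbitrary tripartite states. The factor two is optimal. It fails without bound under two natural restrictions on the shared state. On one family of channels, classical feedback alone achieves unbounded rates, while unlimited EPR pairs and GHZ states yield at most 25 bits per use. On another, the capacities with classical feedback alone and with arbitrary pairwise entanglement alone both tend to zero, while the capacity with quantum feedback tends to infinity. For the qubit SWAP channel, classical feedback cannot raise the sum rate above $\log(7/2)$, which is less than entanglement achieves.

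## I. Introduction

Communication in a quantum network can be supported by a return link from the receiver, or by entanglement distributed in advance. A classical return link is cheap, whereas entanglement is costly to distribute and store. It is therefore useful to know how much either resource can accomplish that the other cannot.

For a single transmitter, the two are ordered. Bowen [2] proved that even quantum feedback achieves only the entanglement-assisted capacity, for which EPR pairs suffice. Classical feedback is useless for entanglement-breaking channels and for unentangled encodings [3]. For general channels it can provide an unbounded gain [4], but by Bowen's theorem it never outperforms EPR pairs.

The multiple access channel (MAC) behaves differently. Feedback enlarges the capacity region of classical memoryless MACs [5], [6], although for Gaussian MACs it at most doubles the sum capacity [7]. Entanglement can now be placed in several ways: between each transmitter and the receiver [8], between the transmitters [9]–[11], or among all three parties [9]. For a related summation task, Yao and Jafar [12] showed that entangling more parties can increase the rate.

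Levi and Pereg [1] introduced a model for the quantum MAC with classical feedback. They derived two inner bounds and evaluated one of them for the qubit SWAP channel. They posed the comparison of classical feedback with entanglement assistance as a central challenge, and asked whether quantum feedback brings a further improvement.

In this work, we bound how far any feedback scheme can go relative to entanglement, for two transmitters in finite dimension. If the three parties may share an arbitrary state, then feedback does not increase the maximal rate of either transmitter. It follows that feedback gains at most a factor of two, and we show that this factor is optimal.

Both non-maximal and tripartite entanglement are needed for this statement. Classical feedback alone can outperform unlimited EPR pairs and GHZ states by an unbounded factor. Moreover, classical feedback and arbitrary pairwise entanglement can each be almost useless on a channel where together they give an arbitrarily large rate. One comparison remains open: classical feedback alone against arbitrary pairwise entanglement. For that comparison we prove an unbounded gap only with three transmitters. Finally, we give an outer bound for the qubit SWAP channel.

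The proofs draw on several earlier ideas. For the factor two, we observe that an amortized converse in the style of Bennett et al. [13] produces exactly the expression in Dupuis' quantum Gel'fand–Pinsker theorem [14]. Channels that transmit only when the inputs pass a test appear in [10], [15], and entanglement-breaking MACs were shown to be nonadditive in [16]. Our first construction tests for the embezzling state of van Dam and Hayden [17]. Such states cannot be made from EPR pairs without communication [18], and a related separation is known for quantum games [19]. Our second construction uses the fact that bipartite sources cannot prepare a GHZ state [20], [21]. To turn this into a capacity bound, we combine an operator form of the Finner inequality for networks [22] with a second-moment calculation of the kind used for randomness extraction [23]. The SWAP bound uses the fixed-transcript representation of feedback codes given by Wilde [24].

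Section II sets up the channel model and Section III defines the codes. Section IV states the results, which are discussed in Section V. Appendix A collects the tools, and Appendices B–E contain the proofs.

## II. Definitions and Channel Model

### A. Notation

All Hilbert spaces are finite-dimensional, and logarithms are in base 2. We write $[d]=\{1,\dots,d\}$, $\mathbb Z_r$ for the integers modulo $r$, and $h$ for the binary entropy. For a region $\mathcal C\subseteq\mathbb R^2$, we let $2\mathcal C=\{2x:x\in\mathcal C\}$.

### B. Quantum States and Information Measures

The $d$-dimensional EPR and GHZ states are
$$|\Phi_d\rangle=\frac1{\sqrt d}\sum_{a\in[d]}|a,a\rangle,\qquad |\mathrm{GHZ}_d\rangle=\frac1{\sqrt d}\sum_{a\in[d]}|a,a,a\rangle .$$
A Bell measurement is the $d^2$-outcome measurement used in teleportation. We denote the von Neumann entropy by $H$ and the quantum mutual information by $I$. If $M$ and $D$ are classical, then
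$$I(M;CD)\le I(M;C)+H(D). \tag{1}$$
For a full-rank state $\sigma$, we use the weighted Hilbert–Schmidt norm
$$\|X\|_\sigma=\|\sigma^{-1/4}X\sigma^{-1/4}\|_2 .$$

### C. Quantum Multiple Access Channel

A quantum MAC is a completely positive trace-preserving map $\mathcal N_{A_1A_2\to B}$. Alice $k$ supplies $A_k$, and Bob receives $B$. We call $\mathcal N$ a *measurement MAC* if $B$ is classical. For such a channel, Bob can feed back his entire output and still keep it.

## III. Coding With Feedback and Entanglement

Alice $k$ has a message $M_k$, uniform on $[2^{nR_k}]$. The two messages are independent. After $n$ channel uses, Bob measures all of his systems to estimate both.

**Definition 1 (Code with feedback).** The parties have local quantum memories, initially in a product state. Before each channel use, Bob processes everything he holds and sends one system to each transmitter. Alice $k$ then applies a channel, depending on $M_k$, to her memory and the system she received. This produces her next input and her new memory. The feedback is *classical* if the returned systems are classical, and *quantum* if they are unrestricted.

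**Remark 1 (Relation to earlier definitions).** With classical feedback, such an encoder generates a backward compatible family of input states in the sense of [1, Def. 1]. Conversely, by Uhlmann's theorem, a transmitter who keeps a purification of her past inputs can generate any such family.

**Definition 2 (Entanglement-assisted code).** There is no feedback. The parties share a state that is independent of the messages and may have any finite dimension. Alice $k$ obtains $A_k^n$ by applying a channel, depending on $M_k$, to her share. We consider three classes of shared states.

- *General:* any tripartite state.
- *Pairwise:* a tensor product of three arbitrary bipartite states, one for each pair of parties.
- *Flat:* a tensor product $\Omega\otimes\tau_1\otimes\tau_2$. Here $\Omega$ is a pure tripartite state whose marginal at Alice 1 is proportional to a projector, and $\tau_k$ is an arbitrary state of Alice $k$ and Bob.

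Flat assistance includes any number of EPR pairs between all pairs of parties, together with any number of GHZ states. Both restricted classes include the assistance of [8].

**Definition 3 (Capacity regions).** A capacity region is the closure of the set of rate pairs for which the average error probability can be made to vanish as $n\to\infty$. We write $\mathcal C_{\rm fb}$ and $\mathcal C_{\rm qfb}$ for classical and quantum feedback, and $\mathcal C_{\rm ent}$, $\mathcal C_{\rm pair}$, $\mathcal C_{\rm flat}$ for the three classes in Definition 2. The maximum of $R_1+R_2$ over $\mathcal C_{\bullet}$ is denoted by $S_\bullet$.

**Remark 2 (Quantum feedback).** With quantum feedback, Bob can distribute any tripartite state. Hence $\mathcal C_{\rm ent}\subseteq\mathcal C_{\rm qfb}$. By teleportation, quantum feedback is equivalent to classical feedback combined with unlimited EPR pairs between Bob and each transmitter.

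## IV. Main Results

### A. General Entanglement

Define
$$\Gamma_1(\mathcal N)=\sup_{\rho_{FA_1A_2E}}\big[I(F;BE)_{\mathcal N(\rho)}-I(F;A_2E)_\rho\big], \tag{2}$$
where $F$ and $E$ range over all finite-dimensional systems. Define $\Gamma_2(\mathcal N)$ by exchanging the transmitters.

**Theorem 1 (Doubling bound).** For every two-transmitter quantum MAC $\mathcal N$ and $k\in\{1,2\}$,
$$\max_{\mathcal C_{\rm qfb}(\mathcal N)}R_k=\max_{\mathcal C_{\rm ent}(\mathcal N)}R_k=\Gamma_k(\mathcal N).$$
Consequently,
$$\mathcal C_{\rm fb}(\mathcal N)\subseteq\mathcal C_{\rm qfb}(\mathcal N)\subseteq[0,\Gamma_1]\times[0,\Gamma_2]\subseteq2\,\mathcal C_{\rm ent}(\mathcal N). \tag{3}$$

**Remark 3 (Binning replaces feedback).** With feedback, Alice 2's input can be correlated with $M_1$, and the subtracted term in (2) is information that was delivered in earlier channel uses. Without feedback, no-signaling forbids this correlation. However, if Alice 1 holds a purification of $A_2E$, she can treat these systems as a channel state known in advance. The same term then reappears as the cost of binning.

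**Theorem 2 (Optimality).** For every integer $q\ge2$, there is a classical MAC with
$$S_{\rm fb}\ge2\log q\qquad\text{and}\qquad S_{\rm ent}\le\log q+2 .$$

Thus the factor two in (3) cannot be lowered, even for classical feedback. Theorems 1 and 2 are proved in Appendix B.

### B. Flat Entanglement

Fix positive integers $\ell$ and $p$, and let $s=2^\ell$. The embezzling state [17] is
$$|\mu\rangle=\frac1{\sqrt{c_s}}\sum_{j=1}^s\frac1{\sqrt j}|j,j\rangle,\qquad c_s=\sum_{j=1}^s\frac1j .$$

We define a measurement MAC $\mathcal E_{\ell,p}$ with inputs $A_k=K_kQ_kX_k$. The registers $K_k$ and $Q_k$ have $\ell$ qubits each, and $X_k$ has $p$ qubits. The channel first tests whether $K_1K_2$ is in the state $\mu$, using the projector $|\mu\rangle\langle\mu|$. If the test fails, the output is an erasure symbol. If it passes, the channel performs a Bell measurement on $Q_1Q_2$, measures $X_1$ and $X_2$ in the computational basis, and outputs the three results.

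**Theorem 3.** For all positive integers $\ell$ and $p$,
$$(p,p)\in\mathcal C_{\rm fb}(\mathcal E_{\ell,p})\qquad\text{and}\qquad S_{\rm flat}(\mathcal E_{\ell,p})\le13+\frac{12p}{\ell}.$$

The proof is given in Appendix C. For $p=\ell$, classical feedback achieves a sum rate of $2\ell$ with no initial entanglement, while flat assistance achieves at most 25. So the single-user ordering of feedback and EPR pairs fails by an unbounded factor.

### C. Pairwise Entanglement

Fix integers $2\le r\le d$ such that $r$ divides $d$, and let $\omega=e^{2\pi \mathrm i/r}$. We define a measurement MAC $\mathcal P_{r,d}$ with inputs $A_1=XL_1$ and $A_2=L_2$. The register $X$ has dimension $r$, and each $L_k$ has dimension $d$.

In each use, the channel draws $\theta=(\pi,f)$ uniformly at random. Here $\pi$ is a permutation of $[d]$ whose cycles all have length $r$, and $f$ is a function from $[d]$ to $\{\pm1,\pm \mathrm i\}$. Set
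$$\mathsf Z=\sum_{x\in\mathbb Z_r}\omega^x|x\rangle\langle x|,\qquad U_\theta=\mathsf Z\otimes\sum_{a\in[d]}f(\pi a)\overline{f(a)}\,|\pi a,\pi a\rangle\langle a,a| .$$
The channel performs the measurement
$$\Lambda_{\theta,y}=\frac1r\Big(\mathbb 1+\sum_{t=1}^{r-1}\omega^{-ty}U_\theta^{\,t}\Big),\qquad y\in\mathbb Z_r, \tag{4}$$
and outputs $(\theta,y)$.

To see that (4) is a measurement, consider the span of the vectors $|x,a,a\rangle$. There $U_\theta$ is unitary with $U_\theta^r=\mathbb 1$, and $\Lambda_{\theta,y}$ is its spectral projector for the eigenvalue $\omega^y$. On the orthogonal complement, $\Lambda_{\theta,y}=\mathbb 1/r$.

**Theorem 4.** Let $\eta=\log\big(1+\frac{r-1}{d-1}\big)$. Then
$$S_{\rm fb}(\mathcal P_{r,d})\le\eta\qquad\text{and}\qquad S_{\rm pair}(\mathcal P_{r,d})\le\eta .$$
In both settings, every code has success probability at most $2^{-n(R_1+R_2-\eta)/2}$. On the other hand, $(\log r,0)$ is achievable with zero error using one $\mathrm{GHZ}_d$ state per channel use. It is therefore achievable with quantum feedback.

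**Remark 4 (Combining the resources).** Take $d=r^2$ and let $r\to\infty$. Then $\eta=\log(1+\frac1{r+1})\to0$, so classical feedback and pairwise entanglement are each almost useless. By Remark 2, the two together achieve $\log r\to\infty$. In particular, quantum feedback can exceed both by an unbounded factor on the same channel.

With a third transmitter, classical feedback alone suffices for a separation. The definitions extend directly, and pairwise assistance now provides an arbitrary state for each of the six pairs of parties.

**Theorem 5.** For every integer $\ell\ge2$, there is a three-transmitter measurement MAC whose sum capacity is at least $3\ell$ with classical feedback, and at most $h(2^{-\ell/2})+6\ell\,2^{-\ell/2}$ with pairwise assistance.

Theorems 4 and 5 are proved in Appendix D.

### D. The Qubit SWAP Channel

The example studied in [1] exchanges the two input qubits with probability $1/2$. Equivalently,
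$$\mathcal N(\rho)=P_0\rho P_0+P_1\rho P_1,$$
where $P_1$ projects onto the singlet and $P_0=\mathbb 1-P_1$. Without assistance, product codewords achieve a sum rate of exactly $3/2$ [9]. Levi and Pereg exceed this value using feedback. The next result limits any further improvement.

**Theorem 6.** For the qubit SWAP channel, every code with classical feedback has success probability at most $(7/2)^n\,2^{-n(R_1+R_2)}$. Hence
$$S_{\rm fb}\le\log(7/2)<1.808 .$$

The proof is given in Appendix E. It allows arbitrary quantum memories and feedback instruments.

By comparison, EPR pairs between the transmitters achieve every rate pair with $R_1+R_2\le2$. EPR pairs with the receiver achieve a sum rate of $4-h(1/4)\approx3.189$ [9]. So for this channel, either kind of entanglement has a strictly larger sum capacity than classical feedback, and so does quantum feedback.

## V. Summary and Discussion

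The table gives the supremum, over two-transmitter MACs, of the sum capacity with feedback divided by the sum capacity with entanglement.

| Entanglement | Classical feedback | Quantum feedback |
|---|---|---|
| General | $2$ (Theorems 1, 2) | $2$ (Theorems 1, 2) |
| Flat | $\infty$ (Theorem 3) | $\infty$ (Theorem 3) |
| Pairwise | open, at least $2$ | $\infty$ (Theorem 4) |

The open entry is infinite for three transmitters, by Theorem 5. That construction does not carry over to two, because two transmitters with an arbitrary shared state can prepare any joint input.

We have no bound on the dimensions of $F$ and $E$ in (2), so Theorem 1 does not provide an algorithm for computing $\Gamma_k$. The separations use input and output alphabets of growing size. The exact feedback capacity of the SWAP channel remains unknown.

## Appendix A: Tools

The first tool is a coding theorem for channels with quantum side information at the transmitter.

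**Lemma 7 (Dupuis [14, Thm. 1 and Eq. (5)]).** Let $\mathcal M_{AS\to B'}$ be a channel and $\psi_{SS'}$ a pure state. Suppose that the inputs $S^n$ are taken from $\psi^{\otimes n}$, and that the transmitter holds $S'^n$, chooses $A^n$, and shares unlimited entanglement with the receiver. Then the classical capacity is
$$\sup\big[I(F;B')_{\mathcal M(\rho)}-I(F;S)_\rho\big],$$
where the supremum is over all mixed states $\rho_{FAS}$ with $\rho_S=\psi_S$.

The second tool lists properties of the weighted norm.

**Lemma 8.** Let $\sigma$ be a full-rank state and let $X\ge0$.

(a) If $0\le\Delta\le\mathbb 1$, then $\operatorname{Tr}(\Delta X)\le\sqrt{\operatorname{Tr}(\Delta\sigma)}\,\|X\|_\sigma$.

(b) If $\begin{pmatrix}X&G\\G^\dagger&X'\end{pmatrix}\ge0$, then $\|G\|_\sigma^2\le\|X\|_\sigma\|X'\|_\sigma$.

(c) If $\sigma=\sigma_1\otimes\sigma_2$ is a product of states, $X\le\alpha\otimes\sigma_2$ and $X\le\sigma_1\otimes\beta$, then $\|X\|_\sigma^2\le\operatorname{Tr}\alpha\cdot\operatorname{Tr}\beta$.

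*Proof.* Write $\tilde X=\sigma^{-1/4}X\sigma^{-1/4}$, and similarly for the other operators.

(a) By Cauchy–Schwarz, $\operatorname{Tr}(\Delta X)\le\|\sigma^{1/4}\Delta\sigma^{1/4}\|_2\|\tilde X\|_2$. The square of the first factor is $\operatorname{Tr}(\sigma^{1/2}\Delta\sigma^{1/2}\Delta)\le\operatorname{Tr}(\sigma\Delta)$.

(b) The block matrix of $\tilde X,\tilde G,\tilde X'$ is also positive. Hence $\tilde G=\tilde X^{1/2}C\tilde X'^{1/2}$ for a contraction $C$. Hölder's inequality gives
$$\|\tilde G\|_2^2\le\|\tilde X^{1/2}\|_4^2\,\|\tilde X'^{1/2}\|_4^2=\|\tilde X\|_2\|\tilde X'\|_2 .$$

(c) Apply one of the two bounds to each factor of $\operatorname{Tr}(\tilde X\tilde X)$:
$$\operatorname{Tr}(\tilde X\tilde X)\le\operatorname{Tr}\Big[\big(\sigma_1^{-1/4}\alpha\sigma_1^{-1/4}\otimes\sigma_2^{1/2}\big)\big(\sigma_1^{1/2}\otimes\sigma_2^{-1/4}\beta\sigma_2^{-1/4}\big)\Big]=\operatorname{Tr}\alpha\cdot\operatorname{Tr}\beta.\qquad\blacksquare$$

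Part (a) yields a converse bound. Suppose that Bob's state $\tau_m$ satisfies $\|\tau_m\|_\tau^2\le2^{n\eta}$ for every message pair $m$, with one fixed state $\tau$. Any decoding measurement $\{\Delta_m\}$ then satisfies $\operatorname{Tr}(\Delta_m\tau_m)\le\sqrt{2^{n\eta}\operatorname{Tr}(\Delta_m\tau)}$. Since $\sum_m\operatorname{Tr}(\Delta_m\tau)=1$, concavity of the square root gives
$$P_{\rm success}\le2^{-n(R_1+R_2-\eta)/2}. \tag{5}$$

## Appendix B: Proofs of Theorems 1 and 2

### 1) Converse for Theorem 1

Consider a code with quantum feedback. Let $J_i$ be the mutual information between $M_1$ and everything that Alice 2 and Bob hold immediately after use $i$, including $M_2$. Initially, $J_0=0$.

Immediately before use $i$, Alice 2 and Bob hold the input $A_{2,i}$ and some further systems, which we call $E_i$. These systems arise from their previous holdings by a channel that does not depend on $M_1$. This channel consists of Bob's processing, the removal of the system sent to Alice 1, and Alice 2's encoding. Alice 1's encoding is trace preserving for each message and acts on other systems, so it does not change the state of $M_1A_{2,i}E_i$. By data processing,
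$$I(M_1;A_{2,i}E_i)\le J_{i-1}.$$

Now apply (2) with $F=M_1$ and $E=E_i$:
$$J_i=I(M_1;B_iE_i)\le I(M_1;A_{2,i}E_i)+\Gamma_1\le J_{i-1}+\Gamma_1 .$$
Thus $J_n\le n\Gamma_1$. By Fano's inequality, $R_1\le\Gamma_1$ throughout $\mathcal C_{\rm qfb}$.

### 2) Achievability for Theorem 1

Fix $\rho_{FA_1A_2E}$. Put $S=A_2E$, and let $\psi_{SS'}$ purify $\rho_{A_2E}$. Distribute $n$ copies of $\psi$, giving $S'$ to Alice 1, $A_2$ to Alice 2, and $E$ to Bob. Also give Alice 1 and Bob the entanglement required by Lemma 7. The resulting tripartite state is independent of the messages.

Alice 2 inputs her shares unchanged. Alice 1 then faces the setting of Lemma 7, with $\mathcal M=\mathcal N\otimes\mathrm{id}_E$ and $B'=BE$. She can therefore achieve every rate below $I(F;BE)-I(F;A_2E)$. Taking the supremum gives $(\Gamma_1,0)\in\mathcal C_{\rm ent}$.

Both arguments apply equally to Alice 2. Since $\mathcal C_{\rm ent}\subseteq\mathcal C_{\rm qfb}$, the stated equalities follow. Time sharing gives $(\Gamma_1/2,\Gamma_2/2)\in\mathcal C_{\rm ent}$, which proves (3). $\blacksquare$

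### 3) Proof of Theorem 2

Alice $k$ inputs $(U_k,V_k)\in\mathbb Z_q^2$. The output is $(Y,W)$, where $Y=U_1+U_2$. The symbol $W$ equals $V_1$ if $V_1=V_2$, and is an erasure otherwise.

With feedback, we use a zero-error instance of the Cover–Leung scheme [6]. Each $U_{k,i}$ is a fresh message symbol, and Bob feeds back $Y_i$. Both transmitters then know $U_{1,i}$, and both send it as $V_{k,i+1}$. Bob recovers $U_{1,i}$ from $W_{i+1}$, and then $U_{2,i}$ from $Y_i$. This achieves $(\log q,\log q)$.

Now consider an entanglement-assisted code in which Bob's share is $E$. Let $D_i$ indicate whether $V_{1,i}=V_{2,i}$. The sequence $W^n$ is a function of $(V_2^n,D^n)$, and $V_2^nE$ is independent of $M_1$ by no-signaling. By (1),
$$I(M_1;W^nE)\le I(M_1;V_2^nE)+H(D^n)\le n .$$
The same argument with $V_1^n$ gives $I(M_2;W^nE|M_1)\le n$. The chain rule and (1) now yield
$$I(M_1M_2;Y^nW^nE)\le2n+n\log q .$$
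Fano's inequality completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 3

### 1) Encoding and Feedback

For every $i$, Alice 1 prepares $\mu$ locally on $K_{1,i+1}Q_{1,i}$, and Alice 2 prepares $\Phi_s$ locally on $Q_{2,i}K_{2,i+1}$. They send $Q_{1,i}$ and $Q_{2,i}$ at time $i$. Bob feeds back every output.

Until the first test passes, each transmitter replaces her current $K$ register by $|1\rangle$. Each such test passes with probability $1/c_s$, independently of the past.

Suppose that the test passes at time $i$. The Bell measurement then teleports $Q_{1,i}$ to $K_{2,i+1}$, and Alice 2 applies the correction indicated by the feedback. The pair $K_{1,i+1}K_{2,i+1}$ is now exactly in the state $\mu$, so the next test passes with certainty. By induction, so do all later tests.

After time $\lceil\sqrt n\,\rceil$, each transmitter places $p$ message bits in $X_k$ at every use. An error requires the first $\lceil\sqrt n\,\rceil$ tests to fail. This has probability at most $(1-1/c_s)^{\sqrt n}$, which tends to zero. Hence $(p,p)\in\mathcal C_{\rm fb}$.

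### 2) Passing Probability with Flat Assistance

Fix a code with flat assistance, a message pair, and a time $i$. Once Bob's systems are traced out, $\tau_1$ and $\tau_2$ are independent local ancillas. So the state of $K_{1,i}K_{2,i}$ results from applying local channels to the transmitters' shares of $\Omega$.

Dilate these channels to isometries. This gives a pure state $\Psi$ on $K_1O_1K_2O_2$, where $O_k$ is the environment of Alice $k$'s channel and $O_2$ also includes Bob's share of $\Omega$. Local isometries preserve Schmidt coefficients. Hence, across the cut $K_1O_1:K_2O_2$, the state $\Psi$ has $N$ nonzero Schmidt coefficients, all equal to $N^{-1/2}$, for some $N$.

The passing probability is
$$\|(\langle\mu|\otimes\mathbb 1)|\Psi\rangle\|^2=|\langle\mu\otimes\chi|\Psi\rangle|^2$$
for a suitable unit vector $\chi$ on $O_1O_2$. Denote the Schmidt coefficients of $\chi$ by $\sqrt{\lambda_u}$. Those of $\mu\otimes\chi$ are then $\sqrt{\lambda_u/(jc_s)}$.

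By von Neumann's trace inequality, $|\langle\mu\otimes\chi|\Psi\rangle|$ is at most $N^{-1/2}$ times the sum of the $N$ largest of these coefficients. Suppose that $N_u$ of them have index $u$, so that $\sum_uN_u\le N$. Using $\sum_{j\le k}j^{-1/2}\le2\sqrt k$ and Cauchy–Schwarz, we obtain
$$|\langle\mu\otimes\chi|\Psi\rangle|\le\frac2{\sqrt{Nc_s}}\sum_u\sqrt{\lambda_uN_u}\le\frac2{\sqrt{c_s}} .$$
Since $c_s\ge\ell\ln2$, every test passes with probability at most $4/c_s\le6/\ell$.

### 3) Rate Bound

Let $Y_i$ be the output at time $i$. It has $2^{2\ell+2p}$ values other than the erasure. Therefore
$$H(Y_i)\le1+\frac6\ell(2\ell+2p)=13+\frac{12p}\ell .$$
Bob's share $E$ is independent of the messages, so (1) gives
$$I(M_1M_2;Y^nE)\le\sum_{i=1}^nH(Y_i). \tag{6}$$
Only the marginal distribution of each output enters (6), so the bound covers inputs that are entangled across channel uses. Fano's inequality completes the proof. $\blacksquare$

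## Appendix D: Proofs of Theorems 4 and 5

### 1) Achievability for Theorem 4

Let $L_1L_2E$ be in the state $\mathrm{GHZ}_d$, with $E$ held by Bob. Alice 1 prepares her message symbol $|x\rangle$ in $X$. After receiving $(\theta,y)$, Bob measures the unitary
$$W_\theta=\sum_a\overline{f(\pi a)}f(a)\,|\pi a\rangle\langle a|$$
on $E$. Since $W_\theta^r=\mathbb 1$, he obtains an eigenvalue $\omega^{y'}$ with $y'\in\mathbb Z_r$.

The vector $|x\rangle|\mathrm{GHZ}_d\rangle$ is an eigenvector of $U_\theta\otimes W_\theta$ with eigenvalue $\omega^x$. Hence $y+y'=x$ with certainty.

### 2) A Second-Moment Bound

Let $\rho$ be any state on $A_1^nA_2^nE$, and let $\sigma$ be a full-rank state on $E$. We write $\operatorname{Tr}_A$ for the trace over all channel inputs. For $T\subseteq[n]$ and $a\in[d]^T$, define
$$\rho_{T,a}=\operatorname{Tr}_A\big[\,|a,a\rangle\langle a,a|\,\rho\,\big],\qquad\kappa_T=\sum_{a\in[d]^T}\|\rho_{T,a}\|_\sigma ,$$
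where the projector acts on the registers $L_1L_2$ at the positions in $T$. Let $\tau$ be the product of $\sigma$ and the uniform distribution on output sequences.

**Lemma 9.**
$$\big\|(\mathcal P_{r,d}^{\otimes n}\otimes\mathrm{id}_E)(\rho)\big\|_\tau^2\le\sum_{T\subseteq[n]}\Big(\frac{r-1}{d-1}\Big)^{|T|}\kappa_T^2 .$$

*Proof.* In this proof, $\theta$ and $y$ denote sequences of length $n$. For $t\in\{0,\dots,r-1\}^n$ with support $T$, put
$$G_{\theta,t}=\operatorname{Tr}_A\Big[\Big(\bigotimes_{i\in T}U_{\theta_i}^{\,t_i}\Big)\rho\Big].$$
Given $\theta$, the unnormalized state of $E$ for the outcome $y$ is $r^{-n}\sum_t\omega^{-t\cdot y}G_{\theta,t}$, by (4). By Parseval's identity, the left-hand side of the lemma equals
$$\mathbb E_\theta\;r^n\sum_y\Big\|r^{-n}\sum_t\omega^{-t\cdot y}G_{\theta,t}\Big\|_\sigma^2=\sum_t\mathbb E_\theta\|G_{\theta,t}\|_\sigma^2 . \tag{7}$$

Fix $t$, and let $\mathsf Z^t=\bigotimes_{i\in T}\mathsf Z^{t_i}$. For $a,b\in[d]^T$, define
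$$G(a,b)=\operatorname{Tr}_A\big[(\mathsf Z^t\otimes|b,b\rangle\langle a,a|)\rho\big].$$
Writing $b(a)_i=\pi_i^{t_i}a_i$, we have
$$G_{\theta,t}=\sum_a\gamma(a)\,G(a,b(a)),\qquad\gamma(a)=\prod_{i\in T}f_i(b(a)_i)\,\overline{f_i(a_i)} .$$
All cycles of $\pi_i$ have length $r$ and $0<t_i<r$. Thus $b(a)_i\ne a_i$ for every $i\in T$.

First, average over the functions $f_i$, keeping the permutations fixed. If $a\ne a'$, choose $i$ with $a_i\ne a_i'$. In the product $\gamma(a)\overline{\gamma(a')}$, the variable $f_i(a_i)$ appears with exponent $-1$ or $-2$. Both powers of a uniform fourth root of unity have mean zero, so the cross terms vanish.

Next, average over the permutations. By symmetry, $b(a)_i$ is uniform on $[d]\setminus\{a_i\}$, independently for different $i$. Hence
$$\mathbb E_\theta\|G_{\theta,t}\|_\sigma^2=\mathbb E_\pi\sum_a\|G(a,b(a))\|_\sigma^2\le(d-1)^{-|T|}\sum_{a,b}\|G(a,b)\|_\sigma^2 . \tag{8}$$

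Finally, let $C_1=\mathsf Z^t\otimes\langle a,a|$ and $C_2=\mathbb 1\otimes\langle b,b|$. The block matrix $(C_j\rho C_k^\dagger)_{j,k}$ is positive. It remains positive when the remaining inputs are traced out, and its blocks are then $\rho_{T,a}$ and $\rho_{T,b}$ on the diagonal and $G(a,b)$ above it. Lemma 8(b) gives
$$\|G(a,b)\|_\sigma^2\le\|\rho_{T,a}\|_\sigma\|\rho_{T,b}\|_\sigma .$$
So (8) is at most $(d-1)^{-|T|}\kappa_T^2$. There are $(r-1)^{|T|}$ vectors $t$ with support $T$, and substituting into (7) proves the lemma. $\blacksquare$

In particular, if $\kappa_T\le1$ for all $T$, then the squared norm is at most $2^{n\eta}$.

### 3) Converse with Pairwise Entanglement

Bob's share is $E=E_1E_2$, where $E_k$ comes from the state that he shares with Alice $k$. Its marginal is a product $\sigma=\sigma_1\otimes\sigma_2$ that does not depend on the messages. By restricting to its support, we may assume that $\sigma$ has full rank.

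Fix the messages, and let $\rho$ be the encoded state. Alice 1 has no access to the state shared by Alice 2 and Bob, and vice versa. Therefore
$$\rho_{A_1^nE_1E_2}=\rho_{A_1^nE_1}\otimes\sigma_2,\qquad\rho_{A_2^nE_1E_2}=\sigma_1\otimes\rho_{A_2^nE_2}.$$

Fix $T$. The projector $|a,a\rangle\langle a,a|$ is dominated both by $|a\rangle\langle a|\otimes\mathbb 1$ and by $\mathbb 1\otimes|a\rangle\langle a|$. It follows that
$$\rho_{T,a}\le\alpha_a\otimes\sigma_2\qquad\text{and}\qquad\rho_{T,a}\le\sigma_1\otimes\beta_a .$$
Here $\alpha_a$ is the unnormalized state of $E_1$ when Alice 1's $L$ registers in $T$ are measured with outcome $a$, and $\beta_a$ is defined likewise for Alice 2. Their traces $p_1(a)$ and $p_2(a)$ are probability distributions on $[d]^T$. By Lemma 8(c),
$$\|\rho_{T,a}\|_\sigma\le\sqrt{p_1(a)p_2(a)} . \tag{9}$$
Summing over $a$ and using Cauchy–Schwarz gives $\kappa_T\le1$. Lemma 9 and (5) now give the claimed bound on the success probability.

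### 4) Converse with Classical Feedback

Apply Lemma 9 with $n=1$ and $E$ trivial. Then $\kappa_\emptyset=1$, and $\kappa_{\{1\}}$ is a probability. Hence, for every input state, entangled or not, the distribution $P$ of the output $w=(\theta,y)$ satisfies
$$\sum_w\frac{P(w)^2}{u(w)}\le2^\eta , \tag{10}$$
where $u$ is the uniform distribution.

Bob starts uncorrelated with the transmitters, and he receives and sends only classical data. His feedback and his decision can therefore be generated causally from the outputs and an independent random seed. Fix a seed for which the success probability is at least its average.

Given the message pair $m$ and the past outputs $w^{i-1}$, the next input is in some state. So $P(\cdot\,|w^{i-1},m)$ satisfies (10). Summing over $w_n,w_{n-1},\dots,w_1$ in this order gives
$$\sum_{w^n}\frac{P(w^n|m)^2}{\prod_iu(w_i)}\le2^{n\eta}.$$
Now (5) completes the proof of Theorem 4. $\blacksquare$

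### 5) Proof of Theorem 5

Let $s=2^\ell$. Each of the three inputs consists of $\ell$-qubit registers $K_k$, $Q_k$ and $X_k$. The channel tests $K_1K_2K_3$ for $\mathrm{GHZ}_s$ and outputs an erasure if the test fails. If it passes, the channel measures each $X_k$ in the computational basis, measures $Q_1Q_2Q_3$ in the orthonormal basis
$$\frac1{\sqrt s}\sum_{a\in\mathbb Z_s}e^{2\pi\mathrm iua/s}|a,a+v,a+w\rangle,\qquad u,v,w\in\mathbb Z_s,$$
and outputs all the results.

With feedback, Alice $k$ prepares $\Phi_s$ on $Q_{k,i}K_{k,i+1}$ for every $i$. Until a test passes, all three send $|0\rangle$ as their $K$ register, which passes with probability $1/s$. After a pass, the next three $K$ registers are in the complex conjugate of the observed basis vector. Local shifts and phases, determined by the feedback, turn this state into $\mathrm{GHZ}_s$. All later tests therefore pass. As in Appendix C, each transmitter achieves rate $\ell$.

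With pairwise assistance, fix the messages and a time. The states shared with Bob act only as local ancillas. Let $P$ be the distribution obtained by measuring $K_1K_2K_3$ in the computational basis, with marginals $p_1,p_2,p_3$.

The derivation of (9) applies with $K_k$ in place of $L_k$, and with $E_1E_2$ denoting Alice 3's shares of her states with Alice 1 and Alice 2. Her outcome is a measurement of these shares. So Lemma 8(a) gives the Finner inequality [22],
$$P(a,a,a)\le\sqrt{p_1(a)p_2(a)p_3(a)} .$$
Each entry of a density matrix is bounded in modulus by the geometric mean of the corresponding diagonal entries. The passing probability is thus at most
$$\frac1s\Big(\sum_a\sqrt{P(a,a,a)}\Big)^2\le\frac1s\Big(\sum_a\big(p_1(a)p_2(a)p_3(a)\big)^{1/4}\Big)^2\le\frac1{\sqrt s},$$
where the last step is Hölder's inequality.

There are $2^{6\ell}$ outputs other than the erasure, and $s^{-1/2}\le1/2$. Each output therefore has entropy at most $h(s^{-1/2})+6\ell s^{-1/2}$. The bound on the sum capacity follows as in (6). $\blacksquare$

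## Appendix E: Proof of Theorem 6

### 1) Product Inputs

For $v\in\{0,1\}^n$ of weight $|v|$, let $P_v=\bigotimes_iP_{v_i}$. This projector is dominated by the projector onto $|v|$ singlets at the positions where $v_i=1$. These singlets form a maximally entangled state of Schmidt rank $2^{|v|}$ between the transmitters.

Let $\alpha$ and $\beta$ be arbitrary states on $A_1^n$ and $A_2^n$. A product state has overlap at most $2^{-|v|}$ with such a maximally entangled state, so $\operatorname{Tr}[P_v(\alpha\otimes\beta)]\le2^{-|v|}$. The operator $P_v(\alpha\otimes\beta)P_v$ is positive, and is thus at most its trace times $P_v$. Therefore
$$\mathcal N^{\otimes n}(\alpha\otimes\beta)=\sum_vP_v(\alpha\otimes\beta)P_v\le\sum_v2^{-|v|}P_v=\big(P_0+\tfrac12P_1\big)^{\otimes n}. \tag{11}$$

### 2) Feedback Codes

We follow [24, Sec. 3]. Let $z$ be a complete feedback transcript. Run Alice $k$'s encoders on the message $m_k$, with her feedback values set to those in $z$ and without conditioning on any event. This defines a normalized state $\rho_k^{(m_k,z)}$ on $A_k^n$.

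Bob's instruments and his decoder, applied in order to $B_1,\dots,B_n$, define a single measurement $\{\Delta_{z,\hat m}\}$ on $B^n$. Its outcome comprises the transcript and the estimate, so $\sum_{z,\hat m}\Delta_{z,\hat m}=\mathbb 1$.

Once $z$ is fixed, each encoding map acts on different systems from the earlier channel uses and from Bob's earlier operations. All encoding maps can therefore be applied first, which gives
$$\Pr(z,\hat m\,|\,m_1,m_2)=\operatorname{Tr}\Big[\Delta_{z,\hat m}\,\mathcal N^{\otimes n}\big(\rho_1^{(m_1,z)}\otimes\rho_2^{(m_2,z)}\big)\Big].$$
Set $\hat m=(m_1,m_2)$, apply (11), and sum over $z$ and the messages:
$$2^{n(R_1+R_2)}P_{\rm success}\le\operatorname{Tr}\Big[\big(P_0+\tfrac12P_1\big)^{\otimes n}\Big]=(7/2)^n .\qquad\blacksquare$$
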